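# A Short Proof of Hanafi's Convergence Theorem for Tabu Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convergent Tabu Search (CTS) algorithm moves to an unvisited neighbor when there is one, and otherwise to the least recently visited neighbor. Settling a conjecture of Glover, Hanafi (*Journal of Heuristics*, 2000, 7, 47–58) proved that CTS visits every solution of a finite space whose neighborhood is symmetric and strongly connected. We prove this theorem in a few lines, by looking at a single arc of the neighborhood graph and a single growing set of solutions. The proof needs finiteness and strong connectivity, but not symmetry. Under the same two assumptions, a separate short argument shows that CTS stops by iteration $(n-1)^D+1$, where $n\ge 2$ is the number of solutions and $D$ is the diameter of the graph.

**Key Words:** tabu search, convergence, least recently visited neighbor

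## 1. Introduction

Let $E$ be a finite set of solutions and $c$ a real cost function on $E$. The problem to be solved is

$$(P)\qquad \text{Minimize } c(x) \text{ subject to } x\in E.$$

A neighborhood search assigns to each solution $x$ a set $N(x)\subseteq E$ of neighbors, and moves repeatedly from the current solution to one of them. Tabu Search (TS) uses its memory to steer these moves away from solutions already seen. When a repetition cannot be avoided, Glover (1990) suggested returning to the solution seen longest ago, and conjectured that this choice leads to finiteness.

Hanafi (2000) proved the conjecture for symmetric, strongly connected neighborhoods. His proof divides the visited solutions into two classes, passes to the limits of these classes, and reaches the theorem through four lemmas. Glover and Hanafi (2002) also treated asymmetric neighborhoods, and obtained by induction a bound exponential in $|E|$.

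The same rule has been studied in graph exploration. Malpani et al. (2005) showed that it covers a connected network. Bonato et al. (2015), who call it the robot crawler, proved termination on connected graphs and gave a bound in terms of the order, maximum degree and diameter. Akash et al. (2017) showed that it can take exponential time even on planar graphs of maximum degree three.

This paper offers a shorter proof of Hanafi's theorem. It rests on the observation that CTS respects tabu lists of all lengths at once. We combine this with a standard device: following a path from a vertex visited infinitely often to one never visited. That device is used for rotor walks in Holroyd et al. (2008, Lemma 3.6), for example. Neither the device nor the removal of symmetry is claimed as new.

Section 2 recalls why simple TS can become blocked, and Section 3 states the CTS algorithm. Section 4 contains the whole proof of the theorem. Section 5, which that proof does not use, bounds the number of iterations.

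## 2. Simple tabu search

The neighborhood defines a directed graph $G_N$ on $E$, with an arc from $x$ to each member of $N(x)$. A search traces a walk $x^1,x^2,\ldots$ in this graph. For $1\le t\le k$, we write

$$S(t,k)=\{x^t,x^{t+1},\ldots,x^k\}$$

for the set of solutions visited from iteration $t$ to iteration $k$. It can be read as a tabu list opened at iteration $t$.

Simple TS keeps the list $S(1,k)$ and always chooses $x^{k+1}$ outside it. This may become impossible before $E$ is exhausted. For example, let $E=\{0,1\}^3$ and let a move change one coordinate. The walk

$$100,\ 110,\ 010,\ 011,\ 001,\ 000$$

is blocked at $000$, although $101$ and $111$ have not been visited.

## 3. Convergent tabu search

At iteration $k$, the *label* of a solution $x$ is the largest $i\le k$ such that $x^i=x$. An unvisited solution has label $0$.

**CTS algorithm**

*Step 0:* Take any $x^1\in E$ and set $k=1$.

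*Step 1:* If $S(1,k)=E$, stop.

*Step 2:* Let $x^{k+1}$ be a member of $N(x^k)$ with the smallest label, breaking ties in any way. Increase $k$ by one and return to *Step 1*.

This is Hanafi's algorithm with its two cases written as one. If there are unvisited neighbors, they tie at label $0$, and any criterion may choose among them. Otherwise the neighbor whose latest visit is oldest is selected. In the example of Section 2, CTS continues with $100,\ 101,\ 111$ and stops.

## 4. Finiteness of the CTS algorithm

Hanafi's theorem has two hypotheses on the neighborhood.

**A1.** *Symmetry:* $x'\in N(x)$ if and only if $x\in N(x')$.

**A2.** *Strong connectivity:* $G_N$ contains a path from any solution to any other.

We use only A2. It ensures in particular that a move is always available when $|E|\ge 2$. If $|E|=1$, the algorithm stops at once.

The lemma says that CTS avoids each list $S(t,k)$ whenever it can.

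**Lemma.** *Suppose that CTS moves from $x^k$ to $x^{k+1}$, and let $1\le t\le k$. If $x^k$ has a neighbor outside $S(t,k)$, then $x^{k+1}$ is outside $S(t,k)$.*

**Proof:** The solutions outside $S(t,k)$ are exactly those with label less than $t$, and CTS selects a neighbor with the smallest label. □

**Theorem.** *If $E$ is finite and A2 holds, then CTS stops after visiting every solution of $E$, for any initial solution and any way of breaking ties.*

**Proof:** Otherwise the algorithm runs forever. As $E$ is finite, some solution is then visited infinitely often and some solution is never visited. A path from the first to the second contains an arc $(x,w)$ such that $x$ is visited infinitely often and $w$ is not. Fix $t\ge1$ such that $w$ is not visited at iteration $t$ or later. By the Lemma, the set $S(t,k)$ gains a new element after each of the infinitely many iterations $k\ge t$ with $x^k=x$. This is impossible in the finite set $E$. □

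**Comparison with other proofs.** The argument uses none of the limit sets, the partition or the symmetry of Hanafi (2000), and no induction on $|E|$.

The shortest other argument we know is the direct adaptation of the rotor-walk proof, which we regard as folklore. It forms the set $I$ of all solutions visited infinitely often, and waits until every solution outside $I$ has had its last visit. It then waits again until every member of $I$ has been revisited. The labels in $I$ now exceed all others, which forces $I$ to be closed under $N$, so that $I=E$. Our proof waits only once, for the single solution $w$, and does not need to separate the labels into two groups. The saving is large compared with Hanafi's proof and modest compared with this one.

The descriptions of Glover and Hanafi (2002) and Bonato et al. (2015) in Section 1 are from memory, and that of Malpani et al. (2005) follows Maftuleac et al. (2015). We have not compared our proof with the texts of these three papers, and cannot exclude that one of them contains a close variant.

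## 5. A bound on the number of iterations

Applying the Lemma to several lists at once gives a vector that increases lexicographically at every move. Bounds exponential in the diameter are already known (Bonato et al., 2015). We include this one to show that the Lemma also gives quantitative information.

**Proposition.** *Suppose that $E$ has $n$ elements, with $2\le n<\infty$, and that any solution can be reached from any other in at most $D$ moves. Then CTS stops at an iteration $k\le (n-1)^D+1$.*

**Proof:** Suppose that CTS generates $x^1,\ldots,x^K$ without visiting some solution $y$. It is enough to show that $K\le(n-1)^D$.

Call the length of a shortest path from $x$ to $y$ the *level* of $x$. For $1\le k\le K$ and $0\le j<D$, let $t_j(k)$ be the smallest $t\in\{1,\ldots,k\}$ such that no $x^i$ with $t\le i<k$ has level $j$. The value $t=k$ always qualifies. Put

$$a_j(k)=|S(t_j(k),k)|.$$

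The set counted here contains $x^k$ and omits $y$, so $1\le a_j(k)\le n-1$.

Let $k<K$, and let $m+1$ be the level of $x^k$, so that $0\le m<D$. For each $j\le m$, the level of $x^k$ differs from $j$. Hence $t_j(k+1)=t_j(k)$ and $a_j(k+1)\ge a_j(k)$. Moreover, $x^k$ has a neighbor of level $m$, while $S(t_m(k),k)$ contains no solution of that level. The Lemma therefore gives $a_m(k+1)=a_m(k)+1$.

Thus the vectors $(a_0(k),\ldots,a_{D-1}(k))$, for $k=1,\ldots,K$, increase strictly in lexicographic order. They all lie in $\{1,\ldots,n-1\}^D$, so $K\le(n-1)^D$. □

## 6. Conclusion

On a finite, strongly connected space, the convergence of CTS has a simple cause. While a neighbor of $x$ is being neglected, every departure from $x$ lengthens one and the same tabu list, and that list cannot grow forever. CTS therefore visits every solution, and solves $(P)$ exactly if the best solution seen is retained. The objective function, the choice among unvisited neighbors and the symmetry of the neighborhood play no part in the proof.

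## References

Akash, A.K., S.P. Fekete, S.K. Lee, A. López-Ortiz, D. Maftuleac, and J. McLurkin. (2017). "Lower Bounds for Graph Exploration Using Local Policies." *Journal of Graph Algorithms and Applications* 21, 371–387.

Bonato, A., R.M. del Río-Chanona, C. MacRury, J. Nicolaidis, X. Pérez-Giménez, P. Prałat, and K. Ternovsky. (2015). "The Robot Crawler Number of a Graph." In *Algorithms and Models for the Web Graph (WAW 2015)*. Springer.

Glover, F. (1990). "Tabu Search, Part II." *ORSA Journal on Computing* 2, 4–32.

Glover, F. and S. Hanafi. (2002). "Tabu Search and Finite Convergence." *Discrete Applied Mathematics* 119, 3–36.

Hanafi, S. (2000). "On the Convergence of Tabu Search." *Journal of Heuristics* 7, 47–58.

Holroyd, A.E., L. Levine, K. Mészáros, Y. Peres, J. Propp, and D.B. Wilson. (2008). "Chip-Firing and Rotor-Routing on Directed Graphs." arXiv:0801.3306.

Maftuleac, D., S.K. Lee, S.P. Fekete, A.K. Akash, A. López-Ortiz, and J. McLurkin. (2015). "Local Policies for Efficiently Patrolling a Triangulated Region by a Robot Swarm." In *IEEE International Conference on Robotics and Automation*, pp. 1809–1815.

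Malpani, N., Y. Chen, N.H. Vaidya, and J.L. Welch. (2005). "Distributed Token Circulation in Mobile Ad Hoc Networks." *IEEE Transactions on Mobile Computing* 4, 154–165.
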